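# Sharp convergence conditions for hierarchical variational Bayes in overdetermined linear inverse problems with unknown noise level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational approximation of Jin and Zou to a hierarchical Bayesian formulation of linear inverse problems. Their convergence theorem fixes the discretization, freezes the noise variance at its true value $\sigma^2$, and lets a prior shape parameter $\alpha_0$ grow like a power of $1/\sigma$. Here the variance is estimated. For a fixed overdetermined discretization we find a sharp logarithmic threshold for $\alpha_0$, above which the mean of every minimizer tends to zero. For oversampled discretizations of an arbitrary compact operator of infinite rank, under white noise and a weak prior on the noise precision, we give necessary and sufficient conditions for all stationary points to converge in the penalty norm. Under two of these conditions the stationary point is unique with probability tending to one, its error has an explicit expansion, and its mean is asymptotically equivalent to the exact posterior mean. For sufficiently fine discretizations of a Hilbert–Schmidt operator, a fixed $\alpha_0$ gives convergence exactly when the singular values are rapidly varying.

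*Keywords:* Variational method; Hierarchical Bayesian inference; Ill-posed problem; Unknown noise level; Convergence

## 1. Introduction

This paper concerns the convergence of hierarchical Bayesian methods for linear ill-posed problems. Tikhonov regularization needs a parameter, and the classical rules for choosing it need the noise level [1]. A hierarchical model treats both as unknowns and infers them with the solution [2]. It is then natural to ask when the resulting procedure is a convergent regularization method.

Jin and Zou [3] placed Gamma priors on the prior precision $\lambda$ and the noise precision $\tau$, and approximated the posterior by a product density. Their convergence result [3, Theorem 3.2] concerns a fixed matrix and noise of size $O(\sigma)$. It states that the variational mean tends to the minimum-norm solution if $\tau$ is frozen at $\sigma^{-2}$ and the shape parameter of the prior on $\lambda$ satisfies $\alpha_0\asymp\sigma^{-\nu}$, $0<\nu<2$. The true noise level thus enters twice, and their algorithm, which estimates $\tau$, is not covered. They also suggested, without proof, that a fixed $\alpha_0$ might fail and that $\alpha_0$ could be tied to the estimated noise level.

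The optimality system is a penalized form of MacKay's evidence equations [4], so the closest work concerns marginal likelihood. Wahba [5] and Lukas [6] studied the expected criterion for polynomially decaying spectra and showed that it undersmooths smooth solutions. Our balance equation (8) extends the one behind their calculations. Contraction rates for Gaussian priors with an estimated or random scale were obtained in [7–10], for a known noise level and under regularity assumptions on the spectrum or the operator. Function space versions of the variational method appear in [11], and unimodality for a related ridge regression posterior is studied in [12]. Jahn [13] proved that a different method, based on spectral cut-off, converges under white noise for every compact operator without knowledge of the noise level. To our knowledge, no characterization of convergence has been available for the method of [3].

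We obtain the following results, all with $\tau$ estimated from the data.

1. For a fixed matrix whose rank is smaller than the number $n$ of data, the threshold for $\alpha_0$ is logarithmic, with an explicit constant (Theorem 3.1). For Gaussian noise and a weak prior on $\tau$, a fixed $\alpha_0$ gives the rate $O(\sigma)$. The scaling $\alpha_0\asymp\sigma^{-\nu}$ drives the mean of every minimizer to zero.
2. Suppose the discretization is refined as $\sigma\to0$, its rank is at most a fixed fraction of $n$, the noise is white, and the prior on $\tau$ is weak. Then three deterministic conditions are necessary and sufficient for convergence of all stationary points (Theorem 3.2). No decay rate of the singular values, source condition or Gaussianity is assumed. Theorem 3.3 adds uniqueness, an error expansion, and equivalence with the exact posterior mean.
3. In the same setting we settle both suggestions of [3] for sufficiently fine discretizations of Hilbert–Schmidt operators (Theorems 4.1 and 4.3). We also identify the compactly weaker norms in which two of the three conditions always suffice (Theorem 4.4).

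Section 2 recalls the model, and Section 3 contains the main results. Section 4 treats the choice of prior parameters, Section 5 gives an example, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Hierarchical model and variational approximation

Let $X$ be a real separable Hilbert space whose norm $\|\cdot\|$ is the penalty norm, and let $X_m$ be a subspace of dimension $m$. Let $H:X\to\mathbb R^n$ be a nonzero linear map vanishing on $X_m^\perp$. We observe
$$d=Hx^\dagger+\omega ,$$
and write $|\cdot|$ for the Euclidean norm. The setting of [3] is $X=X_m=\mathbb R^m$ with $\|x\|=|Lx|$, where $L$ has rank $m$.

The posterior density on $X_m\times(0,\infty)^2$ is proportional to
$$\mathsf p(x,\lambda,\tau)=\tau^{\frac n2+\alpha_1-1}\lambda^{\frac m2+\alpha_0-1}\exp\Big(-\frac\tau2|Hx-d|^2-\frac\lambda2\|x\|^2-\beta_0\lambda-\beta_1\tau\Big),$$
with $\alpha_0,\beta_0>0$ and $\alpha_1,\beta_1\ge0$. Throughout, $\beta_0$ and $\alpha_1$ are fixed, and
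$$a=2\alpha_0,\qquad b=2\beta_0,\qquad R=\|x^\dagger\|^2+b,\qquad \Delta=\operatorname{dist}(d,\operatorname{ran}H)^2+2\beta_1 .$$
Given $(\lambda,\tau)$, the posterior of $x$ is Gaussian on $X_m$, with covariance $(\tau H^*H+\lambda)^{-1}$ and mean
$$x_\eta=(H^*H+\eta)^{-1}H^*d,\qquad \eta=\lambda/\tau .$$

The nondegenerate approximation of [3] minimizes the Kullback–Leibler divergence of a product $\mathsf q(x)\mathsf q(\lambda,\tau)$ from the posterior. For fixed $\mathsf q(x)$, the unique optimal second factor is a product of Gamma densities with shapes $m/2+\alpha_0$ and $n/2+\alpha_1$ and means
$$\lambda^+=\frac{m+a}{\mathbb E_{\mathsf q}\|x\|^2+b},\qquad \tau^+=\frac{n+2\alpha_1}{\mathbb E_{\mathsf q}|Hx-d|^2+2\beta_1};\tag{1}$$
see [3, Section 3.1.1]. Algorithm I of [3] iterates $(\lambda,\tau)\mapsto(\lambda^+,\tau^+)$, taking for $\mathsf q(x)$ the Gaussian above. A *stationary point* is a fixed point $(\lambda^*,\tau^*)$ of this map. We write $\eta^*=\lambda^*/\tau^*$ and $x^*=x_{\eta^*}$.

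Below, $c$ and $C$ are positive constants independent of $\eta$ and of the member of the family of problems considered. The abbreviation w.h.p. means with probability tending to one.

## 3. Convergence of the variational approximation

### 3.1. Reduction of the optimality conditions

Put $P=HH^*(HH^*+\eta)^{-1}$, $Q=I-P$ and $N=\operatorname{tr}P$. A dot denotes differentiation with respect to $\log\eta$, so that $\dot Q=-\dot P=PQ$. Define
$$V=\frac{|Qd|^2+2\beta_1}{n-N+2\alpha_1},\qquad \Phi=(N+a)V-d^TPQd-b\eta,$$
$$Y=d^TQd+b\eta+2\beta_1,\qquad \ell=\alpha_0\log\eta+\tfrac12\log\det Q-\big(\tfrac n2+\alpha_0+\alpha_1\big)\log Y .$$
The next lemma is the familiar link between such iterations, the evidence [4] and the EM algorithm [14].

**Lemma 3.1.** *Let $\Delta>0$.*

(a) *The posterior is proper, the posterior density of $\log\eta$ is proportional to $e^{\ell}$, and*
$$2\dot\ell=(n-N+2\alpha_1)\,\Phi/Y.\tag{2}$$

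(b) *Stationary points correspond to zeros $\eta^*$ of $\Phi$, with $1/\tau^*=V(\eta^*)$.*

(c) *Minimizers of the divergence exist and correspond to global maximizers of $\ell$.*

(d) *If $\Phi$ has only one zero, Algorithm I converges to the corresponding stationary point from every initial value.*

**Proof.** Gaussian integration gives
$$\pi(\lambda,\tau):=\lambda\tau\int\mathsf p\,\mathrm dx\ \propto\ \eta^{\alpha_0}(\det Q)^{1/2}\,\tau^{\frac n2+\alpha_0+\alpha_1}e^{-\tau Y/2}.$$
This is the unnormalized density of $(\log\lambda,\log\tau)$. It is at most a multiple of $\lambda^{\alpha_0}e^{-\beta_0\lambda}\tau^{n/2+\alpha_1}e^{-\tau\Delta/2}$, so it is integrable in these variables and has compact superlevel sets. At fixed $\eta$, both its integral and its maximum over $\log\tau$ are constant multiples of $e^\ell$. Identity (2) follows from $(\log\det Q)^\cdot=N$, $\dot Y=d^TPQd+b\eta$ and $Y-\dot Y=|Qd|^2+2\beta_1$. This proves (a).

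For (b), insert into (1) the identities
$$\mathbb E_{\mathsf q}\|x\|^2=\frac{d^TPQd}{\eta}+\frac{m-N}{\lambda},\qquad \mathbb E_{\mathsf q}|Hx-d|^2=|Qd|^2+\frac N\tau .$$

If the second factor is a Gamma product with the shapes above and means $(\lambda,\tau)$, the divergence equals
$$\text{const}-\log\pi(\lambda,\tau)+D_{KL}\big(\mathsf q(x)\,\big|\,\mathsf p(x\mid\lambda,\tau)\big).$$
This gives (c). It also shows that each step of Algorithm I strictly increases $\pi$, except at a fixed point. The iterates therefore stay in a compact set, and by continuity every accumulation point is a fixed point. This proves (d). □

### 3.2. Fixed discretization

We begin with the setting of [3, Theorem 3.2], but do not freeze $\tau$.

**Theorem 3.1.** *Let $H$ be fixed, of rank $r<n$, and let $0\ne x^\dagger\perp\ker H$. Consider a sequence of problems with $\omega\to0$, $\beta_1\to0$ and $\Delta>0$, in which $\alpha_0$ may vary. Let $x^*$ be the mean of any minimizer, and set*
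$$\Lambda=\frac{n-r+2\alpha_1}{2\log\big(1+\|x^\dagger\|^2/(2\beta_0)\big)} .$$

(a) *If $\limsup\alpha_0/\log(1/\Delta)<\Lambda$, then $\|x^*-x^\dagger\|=O\big(|\omega|+(1+\alpha_0)\Delta\big)\to0$.*

(b) *If $\liminf\alpha_0/\log(1/\Delta)>\Lambda$, then $x^*\to0$.*

**Proof.** Let $s_1,\dots,s_r$ be the positive eigenvalues of $HH^*$, and $d_i$ the corresponding coordinates of $d$. Then $Y=\Delta+\eta(b+h)$, where $h(\eta)=\sum_{i\le r}d_i^2/(s_i+\eta)$. Along the sequence, $h$ converges uniformly on $[0,\infty)$ to a positive decreasing function with value $\|x^\dagger\|^2$ at zero.

Put $k=(n-r)/2+\alpha_1$ and $L_\Delta=\log(1/\Delta)$, so that $L_\Delta\to\infty$ and $k=\Lambda\log(R/b)$. By Lemma 3.1, $\eta^*$ maximizes
$$f:=\ell+\alpha_0\log b=g-\alpha_0\log\Big(1+\frac hb+\frac{\Delta}{b\eta}\Big),$$
where, uniformly in $\eta$,
$$g=\tfrac r2\log\min(\eta,1)-\big(\tfrac n2+\alpha_1\big)\log(\Delta+\eta)+O(1)\le-k\log(\Delta+\eta)+C.\tag{3}$$

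In case (a),
$$f(L_\Delta\Delta)=kL_\Delta-\alpha_0\log(R/b)+o(L_\Delta)\ge cL_\Delta .$$
Since $f\le g$, (3) yields $\eta^*=O(\Delta^{c/k})$, and hence $(1+\alpha_0)\eta^*\to0$. The equation $\Phi(\eta^*)=0$ gives
$$b\eta^*\le(r+a)V(\eta^*)\le C(1+\alpha_0)\big(\Delta+(\eta^*)^2\big).$$
Thus $\eta^*=O((1+\alpha_0)\Delta)$. The claim follows from $\|x_\eta-x^\dagger\|\le C(\eta+|\omega|)$.

In case (b), $\alpha_0\to\infty$, and $h(\eta)\le|d|^2/\eta$ gives $f(\alpha_0)\ge-C\log\alpha_0$. For a sufficiently small fixed $\eta_0$ and all $\eta\le\eta_0$, eventually
$$f(\eta)\le kL_\Delta+C-\alpha_0\log\big(1+h(\eta_0)/b\big)\le C-c\alpha_0 .$$
On any fixed interval $[\eta_0,\eta_1]$ we have $g\le C$ and $h\ge c$, so again $f\le C-c\alpha_0$. Hence $\eta^*\to\infty$ and $x^*\to0$. □

Suppose that $\beta_1=O(\sigma^2)$ and $\omega=\sigma\xi$ with a fixed $\xi\notin\operatorname{ran}H$, as holds almost surely for Gaussian noise. Then $\Delta\asymp\sigma^2$. Every fixed $\alpha_0$ gives the rate $O(\sigma)$, whereas every scaling $\alpha_0\asymp\sigma^{-\nu}$ with $\nu>0$ gives $x^*\to0$. Thus freezing $\tau$ is essential in [3, Theorem 3.2].

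### 3.3. Refined discretizations

The constants in Theorem 3.1 depend on the smallest positive singular value of $H$. To capture ill-posedness, we consider a family of problems indexed by $\sigma\to0$, in which $H,m,n,\alpha_0,\beta_1$ depend deterministically on $\sigma$. We assume the following.

**(A1)** $H^*H\to A$ in operator norm, where $A$ has infinite rank. The solution $x^\dagger\perp\ker A$ is fixed.

**(A2)** $\operatorname{rank}H\le\theta n$ for a fixed $\theta<1$.

**(A3)** $\omega=\sigma\xi$, where $\mathbb E(\xi^TM\xi-\operatorname{tr}M)^2\le C\operatorname{tr}M^2$ for all symmetric matrices $M$.

**(A4)** $\beta_1=O(\sqrt n\,\sigma^2)$.

In (A1), one may take $A=K^*K$ for any compact forward operator $K$ of infinite rank, and $x^\dagger$ is then the minimum-norm solution. Necessarily $n\to\infty$. Assumption (A3) holds for independent centered entries with unit variance and bounded fourth moments. It is preserved when a bounded deterministic vector is added to $\xi$, so discretization errors of size $O(\sigma)$ are included. The choice $\beta_1=0$ satisfies (A4) without knowledge of $\sigma$.

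Applying (A3) to the projection onto $(\operatorname{ran}H)^\perp$ gives
$$\Delta\ge\tfrac12(1-\theta)n\sigma^2\quad\text{w.h.p.},\tag{4}$$
so Lemma 3.1 applies w.h.p. We call the method *convergent* if, for every $x^\dagger\perp\ker A$, the maximum of $\|x^*-x^\dagger\|$ over all stationary points tends to zero in probability.

Set
$$D=\operatorname{tr}PQ,\qquad W=2\alpha_0+\operatorname{tr}P^2 .$$
Since $W$ decreases in $\eta$, there is a unique $\bar\eta>0$ with
$$\bar\eta=\sigma^2W(\bar\eta).\tag{5}$$
Write $\bar W=W(\bar\eta)$. These quantities depend on neither $x^\dagger$ nor the data. Our main result is the following.

**Theorem 3.2.** *Assume (A1)–(A4). The method is convergent if and only if*
$$\alpha_0/n\to0,\qquad \bar\eta\to0,\tag{6}$$
*and*
$$D(\bar\eta)/W(\bar\eta)\to0.\tag{7}$$

Conditions (6) exclude overregularized stationary points, and (7) makes the propagated noise vanish. Under (6) alone the method can be described precisely. Put
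$$\kappa=\frac{\operatorname{tr}Q^2}{\operatorname{tr}Q},\qquad T=(N+a)\kappa-D .$$
By Lemma A.1, $(1-\theta)W\le T\le W$, and
$$R\hat\eta=\sigma^2T(\hat\eta)\tag{8}$$
has a unique solution $\hat\eta\asymp\bar\eta$. With the Tikhonov bias $y_\eta=\eta(H^*H+\eta)^{-1}x^\dagger$, define
$$\delta^2=\|y_{\hat\eta}\|^2+R\,\frac{D(\hat\eta)}{T(\hat\eta)} .$$

**Theorem 3.3.** *Assume (A1)–(A4) and (6). Then $\bar W\to\infty$, $y_{\hat\eta}\to0$, and the following hold.*

(a) *W.h.p. there is exactly one stationary point. It gives the minimizer, and Algorithm I converges to it from every initial value.*

(b) *$\eta^*/\hat\eta=1+o_P(1)$ and $1/\tau^*=\sigma^2\big(\kappa(\hat\eta)+o_P(1)\big)$.*

(c) *$\|x^*-x^\dagger\|=(1+o_P(1))\,\delta+O_P(\bar W^{-1/2})$.*

(d) *The mean $x_{\rm pm}$ of the exact posterior satisfies $\|x_{\rm pm}-x^*\|=o_P(\delta)$.*

Both theorems are proved in Appendix A. Since $1-\kappa=D/\operatorname{tr}Q$ and $\bar W=O(n)$, (b) shows that $\tau^*\sigma^2\to1$ in probability whenever the method is convergent. Parts (b) and (d) are asymptotic counterparts of two numerical observations in [3]: the accuracy of the noise estimate, and the agreement of the variational mean with the MCMC mean.

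## 4. Choice of the prior parameters

Let $t_1\ge t_2\ge\cdots$ be the positive eigenvalues of $A$. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues of $HH^*$, continued by zeros. In Sections 4.1 and 4.2, $A$ is of trace class, that is, $K$ is Hilbert–Schmidt. We use the Lidskii–Mirsky inequality
$$\sum_i|s_i-t_i|\le\|H^*H-A\|_1,$$
where $\|\cdot\|_1$ is the trace norm [15]. Some statements need a discretization that resolves the spectrum:

**(A5)** $A$ is of trace class and $\|H^*H-A\|_1=O(\sigma^2)$.

Let $N_A,D_A,W_A$ denote $N,D,W$ formed with $t_i$ in place of $s_i$. Their summands are $2/\eta$-Lipschitz in the eigenvalue, so (A5) gives
$$|D-D_A|+|W-W_A|\le C\sigma^2/\eta .\tag{9}$$
The right side is $O(1/\bar W)$ for $\eta\asymp\bar\eta$. Moreover, (5) gives $\bar\eta\le a\sigma^2+\sigma^2\operatorname{tr}(H^*H)/\bar\eta$. Hence
$$\bar\eta\to0\quad\text{if }\alpha_0\sigma^2\to0\text{ and }\operatorname{tr}(H^*H)=O(1).\tag{10}$$

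### 4.1. Fixed shape parameter

**Theorem 4.1.** *Assume (A1)–(A5), with one problem for every $\sigma\in(0,1)$, and let $\alpha_0$ be fixed.*

(a) *The method is convergent if and only if $(t_k)$ is rapidly varying, that is,*
$$t_{\lceil\zeta k\rceil}/t_k\to0\quad(k\to\infty)\qquad\text{for every }\zeta>1.\tag{11}$$

(b) *If $t_k\sim Ck^{-\gamma}$ with $\gamma>1$, then in probability*
$$\|x^*-x^\dagger\|^2\to\frac{\|x^\dagger\|^2+2\beta_0}{\gamma-1}.$$

**Proof.** Condition (6) holds by (10). Let $\tilde\eta$ solve $\tilde\eta=\sigma^2W_A(\tilde\eta)$. By (9) and monotonicity of $W_A$, we have $\tilde\eta/\bar\eta\to1$. As $\sigma$ decreases, $\tilde\eta$ decreases continuously to zero. Thus (7) is equivalent to $D_A/W_A\to0$ as $\eta\to0$. Since $N_A+a=W_A+D_A$ and $N_A\to\infty$, it is also equivalent to $D_A/N_A\to0$.

Suppose that $t_{\lceil\zeta k\rceil}\ge\varepsilon t_k$ for some $\zeta>1$, $\varepsilon>0$ and infinitely many $k$. For these $k$ and $\eta=t_k$,
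$$\Sigma:=\sum_{i>k}\frac{t_i}{t_i+\eta}\ge\frac{(\zeta-1)\varepsilon}{1+\varepsilon}\,k,\qquad \frac{D_A}{N_A}\ge\frac{\Sigma}{2(k+\Sigma)}\ge c .$$

Conversely, assume (11) and fix $\zeta>1$. For small $\eta$ let $t_k\ge\eta>t_{k+1}$, $j=\lfloor k/\zeta\rfloor$ and $l=\lceil\zeta(k+1)\rceil$. Eventually $t_{2i}\le t_i/4$, so dyadic summation gives $\sum_{i>l}t_i\le2lt_l$. Splitting the sum for $D_A$ at $j$ and $l$, we obtain
$$D_A\le j\frac{t_k}{t_j}+(l-j)+2l\frac{t_l}{t_{k+1}}=\big(\zeta-\zeta^{-1}+o(1)\big)k .$$
Since $N_A\ge k/2$, letting $\zeta\downarrow1$ proves (a).

In case (b), comparison with integrals gives $N_A\asymp\eta^{-1/\gamma}$ and
$$\frac{D_A}{N_A}\to\frac{\int_0^\infty u^\gamma(1+u^\gamma)^{-2}\,\mathrm du}{\int_0^\infty(1+u^\gamma)^{-1}\,\mathrm du}=\frac1\gamma .$$
Thus $D(\hat\eta)/W(\hat\eta)\to1/(\gamma-1)$ and $\bar W\asymp\sigma^{-2/(\gamma+1)}$. By (A5), $\sum_{i>n}t_i=O(\sigma^2)$, so $n\ge c\sigma^{-2/(\gamma-1)}$ and $\bar W=o(n)$. Therefore $W-T=(N+a)D/\operatorname{tr}Q=o(W)$ at $\hat\eta$. Now apply Theorem 3.3(c). □

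Condition (11) holds, for instance, if $t_k\asymp\exp(-ck^s)$ with $s>0$. In the penalty norm, a fixed $\alpha_0$ therefore succeeds for these severely ill-posed problems and fails for polynomially ill-posed ones. By Theorem 3.3(d), the exact posterior mean behaves in the same way.

### 4.2. Shape parameters tied to the noise level

**Theorem 4.2.** *Assume (A1)–(A4), with $A$ of trace class and $\|H^*H-A\|_1\to0$. Let $\alpha_0\asymp\sigma^{-\nu}$ with $0<\nu<2$, and let $\alpha_0=o(n)$.*

(a) *If $\nu\ge1$, the method is convergent.*

(b) *If (A5) holds and $t_k\sim Ck^{-\gamma}$ with $\gamma>1$, it is convergent if and only if $\nu>2/(\gamma+1)$.*

**Proof.** Condition (6) follows from (10), and the ratio in (7) equals $\sigma^2D(\bar\eta)/\bar\eta$. We have
$$\eta D(\eta)\le\sum_i\min(t_i,\eta)+\|H^*H-A\|_1\to0\qquad(\eta,\sigma\to0).\tag{12}$$
If $\nu\ge1$, then $\bar\eta\ge c\sigma$, and (12) gives (7).

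In case (b), (5) and (9) give $\bar\eta\asymp\max(\sigma^{2-\nu},\sigma^{2\gamma/(\gamma+1)})$. The ratio in (7) is of order $\sigma^2\bar\eta^{-1-1/\gamma}$, which tends to zero exactly when $\nu>2/(\gamma+1)$. □

Of the range $0<\nu<2$ in [3], exactly the part $1\le\nu<2$ thus remains valid for all Hilbert–Schmidt operators, provided that $\alpha_0=o(n)$.

Following a suggestion in [3, Section 3.1.2], we now replace $1/\sigma$ by its estimate. The resulting rule does not use $\sigma$ if $\beta_1=0$, and it needs no relation between $n$ and $\sigma$.

**Theorem 4.3.** *Assume (A1)–(A4), with $A$ of trace class and $\|H^*H-A\|_1\to0$. Fix $c_0>0$ and put $\alpha_0=c_0\sqrt{\tau^*}$ in the fixed point equations for (1). W.h.p. these equations have a solution, and all solutions satisfy $c\sigma\le\eta^*\le C(\sigma+1/n)$. Uniformly over the solutions,*
$$\|x^*-x^\dagger\|=O_P\Big(\|y_{\sigma+1/n}\|+\sqrt{\sigma D(\sigma)}\Big)=o_P(1).$$

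### 4.3. Weaker norms

Errors are often measured in a norm weaker than the penalty norm. Condition (7) may then be unnecessary.

**Theorem 4.4.** *Let $F$ be a compact operator from $X$ into a Hilbert space.*

(a) *If $F^*F$ is Hilbert–Schmidt, then (A1)–(A4) and (6) imply $\|F(x^*-x^\dagger)\|=o_P(1)$.*

(b) *Otherwise, for every fixed $\alpha_0$, this conclusion fails for some sequence of problems satisfying (A1)–(A4) and (6), with Gaussian noise and $A$ of trace class.*

Theorems 4.3 and 4.4 are proved in Appendix B. For the embedding $H^s(\Omega)\subset L^2(\Omega)$ on a smooth bounded domain in $\mathbb R^k$, the eigenvalues of $F^*F$ are of order $i^{-2s/k}$. The condition in (a) then reads $s>k/4$.

## 5. An example

Consider the Laplace equation on the unit square, with three insulated sides and an unknown temperature $x^\dagger\in X=H^1(0,1)$ on the top. The temperature is observed on the bottom, in $L^2(0,1)$. The forward operator divides $\cos(k\pi\,\cdot)$ by $\cosh(k\pi)$, so
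$$t_{k+1}=(1+\pi^2k^2)^{-1}\cosh^{-2}(k\pi),\qquad k\ge0 .$$
Retain $m\ge\pi^{-1}\log(1/\sigma)$ modes, observe $n\ge2m$ coefficients in Gaussian white noise of level $\sigma$, and take $\beta_1=0$. The truncation error in the data is $O(\sigma)$, and (A1)–(A5) hold.

Condition (11) is satisfied, so every fixed $\alpha_0$ gives convergence in $H^1$. In this case $D=O(1)$ and $\bar W\asymp|\log\sigma|$.

Suppose in addition that the coefficients $x_k$ of $x^\dagger$ in the $H^1$-normalized cosine basis satisfy $\sum k^{2s}x_k^2<\infty$ for some $s>0$. Splitting the bias at a small multiple of $|\log\sigma|$ gives $\|y_\eta\|=O(|\log\sigma|^{-s})$ for $\eta=O(\sigma)$. Theorem 3.3 then bounds the error for fixed $\alpha_0$ by $O_P(|\log\sigma|^{-\min(s,1/2)})$. If $n\ge1/\sigma$, the rule of Theorem 4.3 gives $O_P(|\log\sigma|^{-s})$ for every $s>0$.

## 6. Concluding remarks

We have determined when the variational method of [3] converges with the noise level estimated. On a fixed overdetermined discretization, $\alpha_0$ must not exceed a logarithmic threshold. Under refinement and (A1)–(A4), convergence is equivalent to (6) and (7).

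Several questions remain. We have not treated matrices of full row rank, for which no part of the data consists of noise alone. The necessity of $\alpha_0=o(n)$ in Theorem 3.2 refers to all stationary points, and a selected one may converge under a weaker condition. Finally, the results concern means and linear models, so credible sets and nonlinear forward maps require further work.

## Appendix A. Proofs of Theorems 3.2 and 3.3

Assume (A1)–(A4). Lemmas A.1–A.3 also allow $a=0$.

Let $u_1,\dots,u_n$ be orthonormal eigenvectors of $HH^*$ for the eigenvalues $s_i$, and put $\xi_i=u_i^T\xi$. If $s_i>0$, put $v_i=H^*u_i/\sqrt{s_i}$ and $x_i=\langle x^\dagger,v_i\rangle$. Otherwise put $x_i=0$. The eigenvalues of $P$ and $Q$ are $p_i=s_i/(s_i+\eta)$ and $q_i=1-p_i$.

We use two facts repeatedly. First, (A3) with $M=ww^T$ gives
$$\mathbb E(w^T\xi)^2\le C|w|^2.\tag{13}$$
Second, $\dot q_i=-\dot p_i=p_iq_i$. Hence, for fixed $j,k\ge0$,
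$$|f^{\,\cdot}|+|f^{\,\cdot\cdot}|\le Cf\qquad\text{for }f=p_i^{\,j}q_i^{\,k}.\tag{14}$$
In particular, $D$ and $W$ change by bounded factors when $\eta$ does.

Define
$$\rho=\frac{N+a}{n-N+2\alpha_1},\qquad S=\sum_ip_i^2x_i^2,\qquad B=\sum_ip_iq_ix_i^2,\qquad \psi=\langle y_\eta,x^\dagger\rangle .$$
Since $\psi=\|x^\dagger\|^2-\sum_ip_ix_i^2$, we have
$$B\le\psi,\qquad \|y_\eta\|^2\le\psi,\qquad R-2\psi\le S+b\le R.\tag{15}$$

### A.1. Auxiliary estimates

**Lemma A.1.**

(a) *We have $(1-\theta)W\le T\le W$ and $\dot T\le\theta T$. Equation (8) has a unique solution, and $\hat\eta\asymp\bar\eta$.*

(b) *$\bar W\to\infty$.*

(c) *The function $\psi$ is nondecreasing, and $\lim_{\eta\to0}\lim_{\sigma\to0}\psi(\eta)=0$. If $a=o(n)$, then $\rho\le C$ and $\sup_\eta\rho B\to0$.*

**Proof.** (a) Write $Q_j=\operatorname{tr}Q^j$. By (A2), $(1-\theta)n\le Q_2\le Q_1\le n$, so $1-\theta\le\kappa\le1$ and $T\le N+a-D=W$. Since $N^2\le\theta n\operatorname{tr}P^2$,
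$$T=a\kappa+\frac{n\operatorname{tr}P^2-N^2}{Q_1}\ge(1-\theta)W .$$
Next, $\dot Q_1=(1-\kappa)Q_1$, and $Q_2^2\le Q_1Q_3$ gives
$$\dot\kappa/\kappa=2(1-Q_3/Q_2)-(1-\kappa)\le1-\kappa .$$
As $T=(n+a)\kappa-Q_1$, it follows that $\dot T\le(1-\kappa)T\le\theta T$. Thus $T/\eta$ decreases strictly from $\infty$ to $0$, and $\hat\eta$ is well defined. Finally, $\sigma^2W(\hat\eta)/\hat\eta\in[R,R/(1-\theta)]$. Monotonicity of $W$ then gives $\hat\eta\asymp\bar\eta$.

(b) For every fixed $\eta_0>0$ we have $\bar W\ge\min(\eta_0/\sigma^2,W(\eta_0))$. Also $\liminf W(\eta_0)\ge\frac14\#\{k:t_k>\eta_0\}$, because $s_k\to t_k$. Let $\eta_0\to0$.

(c) Monotonicity is clear. For fixed $\eta$, $\psi(\eta)$ converges to $\langle\eta(A+\eta)^{-1}x^\dagger,x^\dagger\rangle$. This tends to zero with $\eta$, since $x^\dagger\perp\ker A$.

Let $a=o(n)$. Then $\rho\le(N+a)/((1-\theta)n)\le C$, and $\rho B\le C\psi(\eta_0)$ for $\eta\le\eta_0$. For $\eta\ge\eta_0$ we have $\rho B\le C(N(\eta_0)+a)/n$. This tends to zero, since $N(\eta_0)\le k+ns_{k+1}/\eta_0$ for every $k$ and $A$ is compact. Again let $\eta_0\to0$. □

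The next estimate is in the spirit of Kneip's bounds for ordered smoothers [16]. We give a proof that uses only (A3). Put $N_2=\operatorname{tr}P^2$ and
$$G_1=\xi^TPQ\xi-D,\qquad G_2=\xi^TP^2\xi-N_2,$$
$$Z_1=\sum_ip_i^{3/2}q_i^{1/2}x_i\xi_i,\qquad Z_2=\sum_ip_i^{1/2}q_i^{3/2}x_i\xi_i .$$

**Lemma A.2.** *We have*
$$\sup_{\eta>0}\Big(\frac{|G_1|+|G_2|}{(1+N_2)^{3/4}}+|Z_1|+|Z_2|\Big)=O_P(1).$$

**Proof.** Integrals are taken with respect to $\mathrm d\eta/\eta$. All four processes vanish as $\eta\to\infty$. By (13), (14) and $\int p_iq_i\le1$,
$$\mathbb E\sup Z_j^2\le\int\mathbb E(Z_j^2+\dot Z_j^2)\le C\int B\le C\|x^\dagger\|^2 .$$

By (A3) and (14), $\mathbb E(G_1^2+\dot G_1^2)\le C\sum p_i^2q_i^2\le-C\dot N_2$. We have $G_1(\eta)^2\le\int_\eta^\infty(G_1^2+\dot G_1^2)$, and $(1+N_2)^{-3/2}$ increases with $\eta$. Therefore
$$\mathbb E\sup\frac{G_1^2}{(1+N_2)^{3/2}}\le C\int\frac{-\dot N_2}{(1+N_2)^{3/2}}\le2C .$$

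For $k\ge0$, choose $\eta_k\in[0,\infty]$ with $N_2(\eta_k)=\min(k^4,\operatorname{rank}H)$, interpreting the endpoints as limits. By (A3), $\Xi^2=\sum_{k\ge1}k^{-6}G_2(\eta_k)^2$ has bounded expectation. Both $\xi^TP^2\xi$ and $N_2$ decrease in $\eta$. Hence, if $k^4<\operatorname{rank}H$ and $\eta_{k+1}\le\eta\le\eta_k$,
$$|G_2(\eta)|\le\Xi(k+1)^3+(k+1)^4-k^4\le C(1+\Xi)(1+N_2(\eta))^{3/4}.$$
These intervals cover $(0,\infty)$. □

**Lemma A.3.** *If $a=o(n)$, then uniformly in $\eta\in(0,\infty)$,*
$$\Phi=(1+o_P(1))\,\sigma^2T-(S+b+o_P(1))\,\eta.\tag{16}$$

**Proof.** Put $G_0=\xi^TQ^2\xi-\operatorname{tr}Q^2=|\xi|^2-n-2G_1-G_2$. From $u_i^Td=\sqrt{s_i}x_i+\sigma\xi_i$ and $s_iq_i=\eta p_i$ we obtain
$$\begin{aligned}d^TPQd&=\eta S+2\sigma\sqrt\eta\,Z_1+\sigma^2(D+G_1),\\ |Qd|^2&=\eta B+2\sigma\sqrt\eta\,Z_2+\sigma^2(\operatorname{tr}Q^2+G_0).\end{aligned}\tag{17}$$
Since $\rho\operatorname{tr}Q^2=\kappa(N+a-2\alpha_1\rho)$, this gives
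$$\Phi=\sigma^2T-\eta(S+b-\rho B)+\mathcal E,\tag{18}$$
where
$$\mathcal E=\rho\big(\sigma^2G_0+2\sigma\sqrt\eta\,Z_2+2\beta_1-2\alpha_1\kappa\sigma^2\big)-\sigma^2G_1-2\sigma\sqrt\eta\,Z_1 .$$
The bounds $N\le\sqrt{nN_2}$ and $a\le Cn$ imply
$$\rho\sqrt n\le C\sqrt W.\tag{19}$$

Let $U=W+\eta/\sigma^2$. Considering $\eta\le\bar\eta$ and $\eta\ge\bar\eta$ separately shows that $U\ge\bar W$ for all $\eta$. Now combine Lemma A.2, (19), (A4), $\rho\le C$ and $|\xi|^2-n=O_P(\sqrt n)$. Uniformly in $\eta$,
$$|\mathcal E|\le O_P(1)\,\sigma^2U^{3/4}\le O_P(\bar W^{-1/4})\,(\sigma^2W+\eta).$$
Lemma A.1 turns (18) into (16). □

### A.2. Proof of Theorem 3.3

Lemma A.1 and (15) give $\bar W\to\infty$ and $y_{\hat\eta}\to0$. On $J=[e^{-1}\hat\eta,e\hat\eta]$ we have, uniformly,
$$T\asymp W\asymp\eta/\sigma^2\asymp\bar W=O(n),\qquad B\to0.\tag{20}$$

*Step 1: location of the zeros.* Fix $\varepsilon>0$. We claim that for some $c=c(\varepsilon)>0$, w.h.p.
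$$\Phi\ge c\sigma^2\bar W\ \text{ on }(0,e^{-\varepsilon}\hat\eta],\qquad \Phi\le-c\eta\ \text{ on }[e^{\varepsilon}\hat\eta,\infty).\tag{21}$$
Put $\vartheta=e^{-(1-\theta)\varepsilon}<1$. On the first interval, Lemma A.1(a) gives $R\eta\le\vartheta\sigma^2T$. By (15) and (16), $\Phi\ge c\sigma^2T$ there. Also $T\ge(1-\theta)W(\hat\eta)\ge c\bar W$.

On the second interval, $\sigma^2T/\eta\le R(\hat\eta/\eta)^{1-\theta}\le\vartheta R$. Fix $\eta_0$ such that eventually $2\psi(\eta_0)\le(1-\vartheta)R/2$. For $\eta\le\eta_0$, (15) gives $S+b\ge(1+\vartheta)R/2$. For $\eta\ge\eta_0$, we have $\sigma^2T/\eta\to0$ uniformly, while $S+b\ge b$. In both ranges (16) proves the claim.

Hence w.h.p. $\Phi$ has a zero, and all its zeros satisfy $|\log(\eta^*/\hat\eta)|<\varepsilon$.

*Step 2: uniqueness.* Divide (18) by $\eta$ and differentiate on $J$. Lemma A.1(a) and (20) give $(\sigma^2T/\eta)^\cdot\le-c$. By (14), the first two derivatives of $\rho$ are $O(\rho)$, and those of $\kappa$ are $O(1)$. Since $\dot S=-2\sum p_i^2q_ix_i^2$, it follows that
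$$|\dot S|+|(\rho B)^\cdot|\le CB\to0 .$$
By (A3), (13) and (14), the processes $G_0$, $G_1$ and $Z_j$, together with their first two derivatives, have $L^2(\mathbb P)$ norms $O(\sqrt n)$, $O(\sqrt W)$ and $O(1)$, respectively. By (19) and (20), the first two derivatives of $\mathcal E/\eta$ therefore have $L^2(\mathbb P)$ norms $O(\bar W^{-1/2})$ on $J$. Apply
$$\sup_J|f|\le\int_J(|f|+|\dot f|)\,\frac{\mathrm d\eta}{\eta}\tag{22}$$
to $f=(\mathcal E/\eta)^\cdot$ to obtain $\sup_J|f|=o_P(1)$. Thus w.h.p. $\Phi/\eta$ is strictly decreasing on $J$. With Step 1 and Lemma 3.1, this proves (a).

By (17), (20) and Lemma A.2, $|Qd|^2+2\beta_1=\sigma^2(\operatorname{tr}Q^2+o_P(n))$ uniformly on $J$. Hence $V=\sigma^2(\kappa+o_P(1))$ there. Step 1 and $|\dot\kappa|\le C$ give (b).

*Step 3: the error.* Write $x_\eta-x^\dagger=z_\eta-y_\eta$, where $z_\eta=\sigma(H^*H+\eta)^{-1}H^*\xi$. Then
$$\|z_\eta\|^2=\frac{\sigma^2}\eta(D+G_1),\qquad \delta^2=\|y_{\hat\eta}\|^2+\frac{\sigma^2}{\hat\eta}D(\hat\eta).$$
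When $\eta$ is multiplied by $e^t$, each spectral component of $y_\eta$ and $z_\eta$ is multiplied by a number in $[e^{-|t|},e^{|t|}]$. Therefore, for all real $t$,
$$\|x_{\hat\eta e^t}-x_{\hat\eta}\|\le(e^{|t|}-1)\big(\|y_{\hat\eta}\|+\|z_{\hat\eta}\|\big).\tag{23}$$
The last factor is $O_P(\delta)$ by (13). Thus $\|x^*-x_{\hat\eta}\|=o_P(\delta)$.

At $\eta=\hat\eta$ we have $\mathbb EG_1^2\le CD$ and $\mathbb E\langle y_\eta,z_\eta\rangle^2\le C\sigma^2\|y_\eta\|^2/\eta$. Consequently,
$$\|x_{\hat\eta}-x^\dagger\|^2-\delta^2=\frac{\sigma^2}{\hat\eta}G_1-2\langle y_{\hat\eta},z_{\hat\eta}\rangle=O_P(\delta\bar W^{-1/2}).$$
Dividing by $\|x_{\hat\eta}-x^\dagger\|+\delta\ge\delta>0$ proves (c).

*Step 4: the exact posterior.* Since $d^TQd=\min_x\{|Hx-d|^2+\eta\|x\|^2\}$, w.h.p. we have, for all $\eta$,
$$Y\le\sigma^2|\xi|^2+R\eta+2\beta_1\le C(n\sigma^2+\eta).\tag{24}$$
Put $t=\log(\eta/\hat\eta)$. By (2), (20), (21) and (24), w.h.p. $\dot\ell\ge c\bar W$ for $t\le-\varepsilon$, and
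$$\dot\ell\le-\frac{cn\eta}{n\sigma^2+\eta}\le-c'\bar W\qquad\text{for }t\ge\varepsilon .$$
The posterior density $f$ of $t$ is thus monotone on each of these half-lines, so $f(\pm2\varepsilon)\le1/\varepsilon$. It follows that
$$f(t)\le\varepsilon^{-1}e^{-c\bar W(|t|-2\varepsilon)}\qquad(|t|\ge2\varepsilon).$$
Hence w.h.p. $\int(e^{|t|}-1)f\,\mathrm dt\le e^{2\varepsilon}-1+o(1)$. As $\varepsilon$ is arbitrary, this integral is $o_P(1)$. Since $x_{\rm pm}=\int x_{\hat\eta e^t}f(t)\,\mathrm dt$, (23) gives $\|x_{\rm pm}-x_{\hat\eta}\|=o_P(\delta)$. With Step 3, this proves (d). □

### A.3. Proof of Theorem 3.2

Suppose that (6) holds. Then $D(\hat\eta)/T(\hat\eta)\asymp D(\bar\eta)/\bar W$. By Theorem 3.3(a) and (c), the method is convergent if and only if (7) holds.

It remains to show that (6) is necessary. If $x^\dagger\ne0$ and $\eta_0>0$ is fixed, Lemma A.2 gives, w.h.p. and for all $\eta\ge\eta_0$,
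$$\langle x^\dagger-x_\eta,x^\dagger\rangle=\psi(\eta)-\frac{\sigma}{\sqrt\eta}(Z_1+Z_2)\ge\psi(\eta_0)-o_P(1)\ge c .$$
It therefore suffices to find $x^\dagger\neq0$ and a subsequence along which $\Phi$ has, w.h.p., a zero bounded away from $0$. Note that $\Phi\to-\infty$ as $\eta\to\infty$.

Suppose first that $a/n\not\to0$. Along a subsequence, $\rho\ge2c_1$ for some $c_1\in(0,1)$. Fix $\eta_0$ with $c_1\eta_0\ge\|H\|^2$ along it. At $\eta_0$ we have $p_i\le c_1q_i$ and $q_i\ge1/2$, so
$$\Phi(\eta_0)\ge\tfrac14c_1|d|^2-b\eta_0 .$$
By (13), $|d|^2\ge|Hx^\dagger|^2+2\sigma\xi^THx^\dagger=\langle Ax^\dagger,x^\dagger\rangle+o_P(1)$. Choose $x^\dagger\perp\ker A$ with $c_1\langle Ax^\dagger,x^\dagger\rangle>4b\eta_0$. Then w.h.p. $\Phi(\eta_0)>0$, and $\Phi$ has a zero beyond $\eta_0$.

Suppose next that $a=o(n)$ but $\bar\eta\ge c$ along a subsequence, and take any nonzero $x^\dagger\perp\ker A$. At $\eta=\hat\eta/2$ we have $\sigma^2T\ge2^{1-\theta}R\eta$, so (16) gives $\Phi(\hat\eta/2)>0$ w.h.p. Hence $\Phi$ has a zero beyond $\hat\eta/2\asymp\bar\eta$. □

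## Appendix B. Proofs of Theorems 4.3 and 4.4

### B.1. Proof of Theorem 4.3

Let $\Phi_0$ denote $\Phi$ with $a=0$. The function $V$ does not depend on $a$. By Lemma 3.1(b), the solutions therefore correspond to the zeros of
$$\Psi=\Phi_0+2c_0\sqrt V .$$
By (4), (24) and $|Qd|^2\le d^TQd$, w.h.p.
$$c\sigma^2\le V\le C(\sigma^2+\eta/n)\qquad\text{for all }\eta .$$
Lemma A.3 with $a=0$ then gives $\Psi\ge c\sigma-(R+1)\eta$ for all $\eta$, w.h.p. Since $\Psi\to-\infty$ as $\eta\to\infty$, a zero exists, and every zero satisfies $\eta^*\ge c\sigma$.

At a zero, $N\le\operatorname{tr}(H^*H)/\eta$ gives $b\eta\le CV/\eta+2c_0\sqrt V$. Hence $\eta^2\le CV\le C(\sigma^2+\eta/n)$, so $\eta^*\le C(\sigma+1/n)$.

The norm $\|y_\eta\|$ increases with $\eta$, and $\|z_\eta\|$ decreases. Both change by bounded factors when $\eta$ does. Thus w.h.p. all solutions satisfy
$$\|x^*-x^\dagger\|\le C\big(\|y_{\sigma+1/n}\|+\|z_\sigma\|\big).$$
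The first term tends to zero by (15) and Lemma A.1(c). For the second, (13) and (12) give $\mathbb E\|z_\sigma\|^2\le C\sigma D(\sigma)\to0$. □

### B.2. Proof of Theorem 4.4

(a) By Theorem 3.3, $\eta^*\in J$ w.h.p. and $\|y_{\eta^*}\|=o_P(1)$. On $J$, (13) and the Cauchy–Schwarz inequality give
$$\mathbb E\|Fz_\eta\|^2\le\frac{C\sigma^2}{\eta}\sum_{s_i>0}p_iq_i\|Fv_i\|^2\le\frac{C\sigma^2}\eta\sqrt{N_2}\,\|F^*F\|_{\rm HS}=O(\bar W^{-1/2}).$$
By (14), the same bound holds for $F\dot z_\eta$. The vector-valued form of (22) yields $\sup_J\|Fz_\eta\|=o_P(1)$.

(b) Scale $F$ so that $\|F\|\le1$. Let $\mu_i$ be the positive eigenvalues of $F^*F$, with orthonormal eigenvectors $w_i$. Since $\sum\mu_i^2=\infty$, there are integers $0=k_0<k_1<\cdots$ with
$$\Sigma_l:=\sum_{i\in I_l}\mu_i^2\ge k_{l-1}+l,\qquad I_l=\{k_{l-1}+1,\dots,k_l\}.$$
Put $\epsilon_l=2^{-l}/k_l$. Define a trace class operator by $Aw_i=\epsilon_l\mu_iw_i$ for $i\in I_l$, and $A=0$ on $\ker F$.

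In the $l$th problem take $n=2k_l$, and let $Hx$ consist of the numbers $\langle A^{1/2}x,w_i\rangle$, $i\le k_l$, followed by zeros. Take $x^\dagger=0$, $\beta_1=0$, standard Gaussian $\xi$, and $\sigma^2=\epsilon_l/W(\epsilon_l)$. Then $\bar\eta=\epsilon_l$, and (A1)–(A4) and (6) hold.

Index the spectral components by the coordinates of $\mathbb R^n$. At $\bar\eta$ we have $p_i=\mu_i/(1+\mu_i)$ for $i\in I_l$. Hence $\bar W\le a+k_{l-1}+\Sigma_l\le C\Sigma_l$, and
$$\|Fz_{\bar\eta}\|^2\ge\frac1{4\bar W}\sum_{i\in I_l}\mu_i^2\xi_i^2 .$$
The sum has mean $\Sigma_l\to\infty$ and variance at most $2\Sigma_l$, so $\|Fz_{\bar\eta}\|\ge c$ w.h.p. By Theorem 3.3, $\eta^*\asymp\bar\eta$ w.h.p. Since $F^*F$ and $H^*H$ are diagonal in the same basis, w.h.p.
$$\|Fx^*\|=\|Fz_{\eta^*}\|\ge c\|Fz_{\bar\eta}\|\ge c'>0.\qquad\square$$
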